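# When Does a Target Network Alone Break the Deadly Triad?

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy bootstrapping with function approximation can diverge, and the usual remedy is to bootstrap from a target network, an average of past weights. Zhang, Yao and Whiteson (2021) proved convergence for a target network combined with projections and strong ridge regularization, and asked when the ridge can be dropped. We answer this question for linear policy evaluation and linear $Q$-learning. Some time-invariant averaging rule stabilizes the mean dynamics for every reward if and only if the projected Bellman equation stays uniquely solvable along a path that raises the discount from zero and lowers the ridge to zero. Whenever such a path exists, a mixture of Polyak averages with geometrically spaced rates succeeds. The resulting single-loop algorithm converges almost surely, from every initialization, to the unregularized TD fixed point. It needs no projection and no contraction assumption, and it converges on problems where plain $Q$-learning, every Polyak rate and every hard-update period are unstable. Its worst-case cost is exponential in a condition number, and we prove that no rule forming its target as a linear combination of past fits avoids this.

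## 1 Introduction

Temporal difference (TD) methods can diverge when they combine off-policy data, function approximation and bootstrapping (Baird, 1995; Tsitsiklis & Van Roy, 1997). This combination is known as the deadly triad (Sutton & Barto, 2018). Practical algorithms counter it with a *target network*, which is either a periodic copy of the main network (Mnih et al., 2015) or a Polyak average of its past values (Lillicrap et al., 2016).

Zhang et al. (2021) showed that linear TD learning and linear $Q$-learning converge when a target network is combined with two projections and a ridge penalty. Their ridge weight $\eta$ must be large enough to make the map from target to fitted weights a contraction. Such a ridge moves the fixed point, and the resulting error can be large (Manek & Kolter, 2022). They left open how small $\eta$ can be and when it can be zero. Later work analyzes particular update rules (Fellows et al., 2023; Wu et al., 2025; Lee, 2026a). We ask instead which problems *some* target network can stabilize.

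We make three contributions.

*First*, we introduce a target network that mixes Polyak averages with rates $\beta/4,\beta/16,\dots,\beta/4^m$. We prove that it converges globally for nonlinear maps that may be far from contractive (Section 3).

*Second*, we show that this rule succeeds whenever any time-invariant averaging rule does, and we characterize these problems exactly (Theorem 5, our main result). The condition is that the problem can be reached from discount zero, by raising the discount and removing ridge, without meeting an ill-posed problem. Under it, linear $Q$-learning converges almost surely with $\eta=0$.

*Third*, we determine the cost. With exact regression, $e^{\Theta(\Lambda)}$ target updates are necessary and sufficient in the worst case, where $\Lambda$ is a condition number (Theorem 4).

## 2 Background

We use $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Consider a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$, kernel $p$, reward $r$ and discount $\gamma\in(0,1)$. A policy $\pi$ has transition matrix $P_\pi$ on $\mathcal S\times\mathcal A$. Action values are approximated by $Xw$, where the rows of $X$ are the features $x(s,a)^\top$ and $w\in\mathbb R^K$. Data come from a behavior policy $\mu$, and $x_t\doteq x(S_t,A_t)$.

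**Assumption 2.1.** $X$ has full column rank.

**Assumption 2.2.** The policy $\mu$ induces an ergodic chain on $\mathcal S\times\mathcal A$.

Let $D$ be the diagonal matrix of its stationary distribution $d_\mu$. Put $v_\theta(s)\doteq\sum_a\pi(a|s)x(s,a)^\top\theta$ for **policy evaluation** and $v_\theta(s)\doteq\max_ax(s,a)^\top\theta$ for **control**. For a ridge weight $\eta\ge0$, define
$$C\doteq X^\top DX+\eta I,\quad b\doteq X^\top Dr,\quad N(\theta)\doteq\gamma X^\top DPv_\theta,\quad N_\pi\doteq\gamma X^\top DP_\pi X,$$
where $(Pv)(s,a)\doteq\sum_{s'}p(s'|s,a)v(s')$. A *TD fixed point* is a solution of the projected Bellman equation
$$Cw=b+N(w).\tag{1}$$
The case of most interest is $\eta=0$. As $r$ varies, $b$ takes every value in $\mathbb R^K$.

The main network follows the semi-gradient update
$$w_{t+1}\doteq w_t+\alpha_t\big[(R_{t+1}+\gamma v_{\theta_t}(S_{t+1})-x_t^\top w_t)x_t-\eta w_t-\rho_0(w_t-\phi_t)\big].\tag{2}$$
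Both the *target* $\theta_t$ and the *anchor* $\phi_t$ are averages of past values of $w$. The anchor term, with weight $\rho_0\ge0$, is optional (cf. Asadi et al., 2022; Fellows et al., 2023). Unlike the ridge, it vanishes at equilibrium and adds no bias.

Our impossibility results use two models of target networks.

**Stationary rules.** A *stationary rule* consists of $\rho_0\ge0$ and two probability measures $\nu,\nu'$ on $[0,\infty)$. Its mean dynamics are
$$\dot w=b+N(\theta)-Cw-\rho_0(w-\phi),\quad\theta(\tau)=\int w(\tau-\tau')\,\nu(d\tau'),\quad\phi(\tau)=\int w(\tau-\tau')\,\nu'(d\tau').\tag{3}$$
This covers having no target network ($\nu=\delta_0$), Polyak averaging at any rate, fixed delays and sliding windows. The rule is *stabilizing* if, for every reward, every solution $w^*$ of (1) is locally asymptotically stable. That is, solutions whose history on $(-\infty,0]$ is uniformly close to $w^*$ stay close to $w^*$ and converge to it.

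**Slow rules.** In the two-timescale limit used by Zhang et al. (2021), $\rho_0=0$ and the main network equals the regression solution $F(\theta)\doteq C^{-1}(b+N(\theta))$. An *averaging sequence* is any sequence with
$$\theta_{t+1}\in\operatorname{conv}\{\theta_0,F(\theta_0),\dots,F(\theta_t)\}.\tag{4}$$
Its weights may vary with time and may depend on the entire problem.

## 3 Analysis of the Target Network

Write $\vartheta=(\theta,\phi)$ and $\|\vartheta\|\doteq\max\{\|\theta\|,\|\phi\|\}$. For $\zeta=(\zeta',\zeta'')\in\mathbb R^2$, write $\zeta w\doteq(\zeta'w,\zeta''w)$ and $|\zeta|\doteq\max\{|\zeta'|,|\zeta''|\}$. Choose weights $c_1,\dots,c_m\in[0,1]^2$ with sum $(1,1)$. The *multi-rate target network* is
$$y_{j,t+1}\doteq y_{j,t}+\beta4^{-j}(w_t-y_{j,t})\quad(j=1,\dots,m),\qquad\vartheta_t\doteq\sum_jc_jy_{j,t}.\tag{5}$$
Without an anchor, we take the two coordinates of $c_j$ equal and treat weights as scalars.

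We first let $w_t=F(\vartheta_t)$ for an arbitrary map $F$. Its *margin* $\kappa(\zeta)$ is the largest $\kappa\in[0,1]$ such that
$$\kappa\|F(\vartheta)-F(\vartheta')\|\le\big\|\vartheta-\vartheta'-\zeta\big(F(\vartheta)-F(\vartheta')\big)\big\|\quad\text{for all }\vartheta,\vartheta'.\tag{6}$$
A positive margin says that the solution $w$ of $w=F(\zeta w+\vartheta)$ is Lipschitz in $\vartheta$. By the triangle inequality, $\kappa$ is 1-Lipschitz. Let $\zeta_j\doteq c_1+\dots+c_j$ and $\zeta_0\doteq0$.

**Assumption 3.1.** $0<|c_j|\le\kappa(\zeta_{j-1})/8$ for $j=1,\dots,m$.

Such weights exist whenever $\kappa$ is positive along a nondecreasing curve from $(0,0)$ to $(1,1)$.

**Theorem 1 (Convergence without contraction).** *Under Assumption 3.1, there is a unique $w^*$ with $w^*=F(w^*,w^*)$. For every $\beta\in(0,1]$ and every initialization, the iterates (5) with $w_t=F(\vartheta_t)$ satisfy*
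$$\max_j\|y_{j,t}-w^*\|\le2^{m+4}\,(1-\beta4^{-m-1})^t\,\max_j\|w_0-y_{j,0}\|.\tag{7}$$

The proof is in Section A.1. On the timescale of $y_j$, the faster averages are close to $w$ and the slower ones are nearly constant. The main network therefore solves $w=F(\zeta_{j-1}w+c_jy_j+\text{const})$. Since $c_j$ is small compared with the margin, this solution is a contractive function of $y_j$. The rule thus runs all stages of a continuation method at once. A fixed ratio of 4 between neighboring rates is enough to make this rigorous.

Short steps are needed only where the margin is small. Advancing by $\kappa/8$ at each step gives $m\le1+9\int|d\zeta|/\kappa(\zeta)$ along the curve. If $F(\theta)$ is a $\varrho$-contraction, then $\kappa(z)\ge\min\{1,1/\varrho-z\}$, so $4^m$ is polynomial in $1/(1-\varrho)$.

We now let the main network learn from the transitions $\xi_t\doteq(S_t,A_t,S_{t+1})$:
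$$w_{t+1}\doteq w_t+\alpha_tg(w_t,\vartheta_t,\xi_t),\qquad y_{j,t+1}\doteq y_{j,t}+\alpha_t\beta4^{-j}(w_t-y_{j,t}).\tag{8}$$

**Assumption 3.2.** The step sizes $\alpha_t\in(0,1]$ are deterministic and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Assumption 3.3.** $\mathcal M$ is a compact set of policies satisfying Assumption 2.2. We have $A_{t+1}\sim\mu_t(\cdot|S_{t+1})$, where $\mu_t\in\mathcal M$ is a function of the history up to $S_{t+1}$, and $\|\mu_{t+1}-\mu_t\|/\alpha_t\to0$ almost surely.

**Assumption 3.4.** Each $g(\cdot,\cdot,\xi)$ is Lipschitz. There is $\lambda_0>0$ such that, for every $\mu\in\mathcal M$, the stationary mean $\bar g_\mu$ of $g$ satisfies
$$\langle w-w',\bar g_\mu(w,\vartheta)-\bar g_\mu(w',\vartheta)\rangle\le-\lambda_0\|w-w'\|^2\quad\text{for all }w,w',\vartheta.$$

Let $F_\mu(\vartheta)$ be the unique zero of $\bar g_\mu(\cdot,\vartheta)$.

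**Theorem 2.** *Suppose Assumptions 3.2–3.4 hold, and Assumption 3.1 holds for every $F_\mu$, $\mu\in\mathcal M$. Let $w^*_\mu$ be the fixed point of $F_\mu$. There is $\bar\beta>0$, depending only on the weights and $\lambda_0$, such that for all $\beta\in(0,\bar\beta]$ and every initialization, the iterates (8) satisfy*
$$\lim_{t\to\infty}\|w_t-w^*_{\mu_t}\|=0\quad\text{almost surely.}$$
*For each fixed $\mu\in\mathcal M$, the mean ODE of (8) is globally exponentially stable.*

The proof is in Section B. It establishes boundedness of the iterates, so no projection is needed.

## 4 Application to Off-Policy Policy Evaluation

Combining (2) with the multi-rate target gives Algorithm 1, which serves for both evaluation and control. The averages take $O(mK)$ memory and time per step.

> **Algorithm 1: TD learning and $Q$-learning with a multi-rate target network**
>
> **Input:** $\eta\ge0$, $\rho_0\ge0$, $\beta\in(0,1]$, weights $c_1,\dots,c_m$
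>
> Initialize $w_0,y_{1,0},\dots,y_{m,0},S_0,A_0$. For $t=0,1,\dots$:
> 1. Execute $A_t$, observe $R_{t+1},S_{t+1}$, and sample $A_{t+1}\sim\mu_t(\cdot|S_{t+1})$.
> 2. Set $(\theta_t,\phi_t)\doteq\sum_jc_jy_{j,t}$.
> 3. Compute $w_{t+1}$ by (2).
> 4. Set $y_{j,t+1}\doteq y_{j,t}+\alpha_t\beta4^{-j}(w_t-y_{j,t})$ for every $j$.

We take $\mu_t\equiv\mu$ until Theorem 6. In policy evaluation without an anchor, $F(\theta)=C^{-1}b+B\theta$ with $B\doteq C^{-1}N_\pi$. If $B$ has no eigenvalue in $[1,\infty)$, define
$$\Lambda(B)\doteq\max\Big\{1,\ \max_{z\in[0,1]}\|B(I-zB)^{-1}\|\Big\}.$$

**Theorem 3.** *Let Assumptions 2.1, 2.2 and 3.2 hold.*

*(a) Suppose $B$ has no eigenvalue in $[1,\infty)$. Run Algorithm 1 with $\rho_0=0$, $m\ge8\Lambda(B)$, $c_j=1/m$ and sufficiently small $\beta$. Then $w_t$ converges almost surely to the unique solution of (1).*

*(b) Suppose $B$ has an eigenvalue in $[1,\infty)$, and let $w^*$ solve (1). Then there is an open half-space of initial targets from which no averaging sequence converges to $w^*$.*

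The proof is in Section A.2. For slow rules, exponential stability of hard updates requires the spectrum of $B$ to lie in the unit disc, and a single Polyak average requires it to lie in the half-plane $\operatorname{Re}\lambda<1$. The multi-rate rule excludes only a ray, and no averaging rule excludes less.

**Theorem 4 (Cost of target networks).** *Let $\eta=0$, $\gamma\in(0,1)$ and $\Lambda\ge1$.*

*(a) If $\Lambda(B)\le\Lambda$, the multi-rate rule with exact regression halves $\|\theta_0-w^*\|$ within $e^{O(\Lambda)}$ target updates.*

*(b) There is a policy evaluation problem satisfying Assumptions 2.1 and 2.2, with $\Lambda(B)\le\Lambda$, on which every sequence with $\theta_0=0$ and $\theta_{t+1}\in\operatorname{span}\{F(\theta_0),\dots,F(\theta_t)\}$ satisfies*
$$\|\theta_t-w^*\|\ge\tfrac12\|\theta_0-w^*\|>0\quad\text{for all }t\le\tfrac14e^{\pi\Lambda/2}.$$

The proof is in Section A.3. The lower bound allows negative weights chosen with full knowledge of the problem, so it also covers momentum and Anderson acceleration. The dimension of the hard instance depends on $\Lambda$. Its matrix $I-B$ has singular values in $[(1+\Lambda)^{-1},1+\Lambda]$. Gradient descent on $\|\theta-F(\theta)\|^2$, the idea behind Gradient TD methods, therefore halves the error in $O(\Lambda^4)$ steps. Target networks can be exponentially slower than gradient corrections.

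## 5 Application to Off-Policy Control

**Discounted Setting.** Consider equation (1) with discount $z\gamma$ and additional ridge $\rho$:
$$G_{z,\rho}(w)\doteq(C+\rho I)w-zN(w)=b.\tag{9}$$
A *path* is a continuous curve $(z(u),\rho(u))$, $u\in[0,1]$, along which $z$ is nondecreasing from 0 to 1 and $\rho$ is nonincreasing with $\rho(1)=0$. It is *regular* if, at each of its points, (9) has exactly one solution for every reward.

Regularity reduces to linear algebra. For a deterministic policy $\pi$, let $\mathcal K_\pi$ be the polyhedral cone of parameters for which $\pi$ is greedy. Let $\mathcal G$ be the set of those $\pi$ whose cone has nonempty interior. Everything in this section also holds for policy evaluation, with $\mathcal G=\{\pi\}$ and $\mathcal K_\pi=\mathbb R^K$.

**Lemma 1.** *A path is regular if and only if $C+\rho I-zN_\pi$ is nonsingular at each of its points, for every $\pi\in\mathcal G$. In that case, at each of its points,*
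$$\|G_{z,\rho}(w)-G_{z,\rho}(w')\|\ge\min_{\pi\in\mathcal G}\sigma_{\min}(C+\rho I-zN_\pi)\,\|w-w'\|.$$

**Theorem 5 (Main result).** *Under Assumptions 2.1, 2.2 and 3.2, the following are equivalent for every $\eta\ge0$.*

1. *A regular path exists.*
2. *Algorithm 1 has parameters $\rho_0,\beta,c_1,\dots,c_m$ with the following property. For every reward, (1) has a unique solution $w^*$, the mean ODE is globally exponentially stable, and $w_t\to w^*$ almost surely from every initialization.*
3. *Some stationary rule is stabilizing.*

The proofs are in Sections C and A.4. The parameters are read off the path. Take $\rho_0\doteq\rho(0)$ and
$$\zeta(u)\doteq\big(z(u),\,1-\rho(u)/\rho_0\big),\tag{10}$$
or $\zeta(u)\doteq(z(u),z(u))$ if $\rho_0=0$. Cut this curve into $m$ pieces of equal $\ell_1$-length and let $c_j$ be the increments. Every sufficiently large $m$ works, with $\beta$ sufficiently small.

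Setting $\eta=0$ answers the question of Zhang et al. (2021) for stationary rules. Two paths give simple criteria.

- The *discount path* has $\rho\equiv0$ and uses no anchor. It is regular exactly when no $C^{-1}N_\pi$, $\pi\in\mathcal G$, has an eigenvalue in $[1,\infty)$. If this fails, then for some reward no slow rule, even an adaptive one, makes every fixed point asymptotically stable (Section A.2).
- The *ridge path* raises $z$ to 1 at a large $\rho$ and then lowers $\rho$ to 0. It is regular exactly when no $C-N_\pi$, $\pi\in\mathcal G$, has an eigenvalue in $(-\infty,0]$.

Theorem 5 improves on earlier conditions in two ways. *First*, it is necessary as well as sufficient. Local stability under any stationary rule, for all rewards, already implies global almost sure convergence of Algorithm 1.

*Second*, it asks for nonsingularity of individual matrices, whereas earlier work asks for stability of a whole family. The diagonal dominance condition of Lim & Lee (2025) and the joint spectral radius condition of Lee & Lim (2026) each make the ridge path regular. The joint spectral radius condition of Lee (2026a) for slow targets makes the discount path regular. Section 6 gives a problem with a regular path that violates all three.

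The algorithm also tolerates a changing behavior policy.

**Theorem 6.** *Let Assumptions 2.1, 3.2 and 3.3 hold, and suppose one path is regular for every $\mu\in\mathcal M$. With parameters chosen as above, Algorithm 1 satisfies $\|w_t-w^*_{\mu_t}\|\to0$ almost surely, where $w^*_\mu$ solves (1) under $\mu$. If $\eta=0$, then*
$$\|Xw^*_\mu-q\|_\infty\le\Big(1+\frac{(1+\gamma)\max_{s,a}\|x(s,a)\|^2}{\min_{\pi\in\mathcal G}\sigma_{\min}(C-N_\pi)}\Big)\inf_\theta\|X\theta-q\|_\infty,$$
*where $q$ is the optimal action-value function ($q_\pi$ in policy evaluation). In particular, if $\eta=0$ and $q$ lies in the column space of $X$, then $Xw_t\to q$ almost surely.*

The proof is in Section A.5. The behavior policy need not be a continuous function of the weights. For example, it may move toward the current $\epsilon$-greedy policy at any rate $o(\alpha_t)$, as long as it stays in $\mathcal M$. It must, however, change more slowly than the target, which Zhang et al. (2021) do not require.

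**Average-reward Setting.** Replace $X$ by $[\mathbf 1,X]$, assumed to have full column rank, and read the first weight as the estimate of the reward rate. Set $\gamma=1$ and let $v_\theta$ ignore the first weight. For $\eta=0$, equation (1) is then the projected differential Bellman equation. The proofs of Lemma 1, Theorem 5 and the first claim of Theorem 6 use only that $v_\theta$ is continuous in $\theta$ and linear on each $\mathcal K_\pi$. These results therefore hold unchanged.

## 6 An Example

Take three states, indexed modulo 3, and two actions. Action 0 stays in place and has feature $\mathbf e_s$, the $s$-th unit vector. Action 1 moves to a uniformly random state and has feature $-L\mathbf e_{s+1}$, where $\gamma L>2$. The behavior policy takes action 1 with a small probability $\epsilon$. Let $\eta=0$. Section D verifies the following.

- For a suitable reward, $w^*=-\mathbf 1$ is the only TD fixed point for control. It is unstable under the mean dynamics of plain $Q$-learning, of Polyak averaging at every rate, and of hard updates with every period.
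- The discount path is regular. Algorithm 1 therefore converges almost surely, for every reward and initialization, with neither ridge nor anchor.

## 7 Discussion and Related Work

Lee & He (2019), Fellows et al. (2023) and Che et al. (2024) give sufficient conditions for policy evaluation with target networks. Wu et al. (2025) give exact conditions for TD learning, fitted iteration and partially fitted iteration, each taken separately. For control, Chen et al. (2023) combine a target network with truncation and bound the error in terms of the approximation error. Lee (2026a,b) certifies hard, soft and period-averaged updates through joint spectral radii. To our knowledge, no earlier result characterizes the control problems that a whole class of target networks can stabilize. Greedy-GQ (Maei et al., 2010) and Zap $Q$-learning (Chen et al., 2020) replace the semi-gradient update, so our impossibility results do not apply to them.

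Averaging several past networks (Anschel et al., 2017) and keeping weights at many timescales (Kaplanis et al., 2018) have been used to reduce variance and forgetting. For *affine* maps, convergence of suitable averages off the ray $[1,\infty)$ goes back to Mittag-Leffler summation (Hardy, 1949). Related linear theory appears in semi-iterative methods (Eiermann et al., 1985) and delayed feedback control (Dmitrishin et al., 2017). Continuation by nested contraction loops is also classical (Gaponenko, 1986). What Theorems 1 and 2 add is global convergence of one time-invariant loop for nonsmooth nonlinear maps, including under Markovian noise.

Our necessity proof adapts the real-root argument behind the limitations of delayed feedback (Ushio, 1996; Nakajima, 1997). Lemma 1 is a degree argument of a standard kind (Scholtes, 2012). Theorem 4(b) uses the potential-theoretic view of polynomial iterations (Driscoll et al., 1998).

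The results have limits. The parameters of Algorithm 1 depend on the problem, and our constants are conservative. Necessity concerns mean dynamics and is required over all rewards. It covers stationary rules of any speed and arbitrary slow rules, but not fast time-varying rules such as hard updates with a short period.

## 8 Conclusion

A time-invariant target network can stabilize linear off-policy bootstrapping without ridge exactly when the problem is connected to discount zero by a regular path. A mixture of Polyak averages attains this limit, and its exponential worst-case cost cannot be avoided by combining past fits differently. Theorems 1 and 2 do not assume linearity, so a natural next step is to bound the margin for nonlinear function approximators.

## A Convergence of Target Networks

### A.1 Proof of Theorem 1

Define
$$\beta_j\doteq\beta4^{-j},\quad\omega_t\doteq(1-\beta_{m+1})^t,\quad e_{j,t}\doteq w_t-y_{j,t},\quad E_0\doteq\max_j\|e_{j,0}\|,\quad\kappa_j\doteq\kappa(\zeta_j).$$
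Since $\kappa$ is 1-Lipschitz, Assumption 3.1 gives $\frac78\kappa_{j-1}\le\kappa_j\le\frac98\kappa_{j-1}$. Hence $\kappa_0,\dots,\kappa_m>0$ and
$$|c_i|\le\tfrac18(8/7)^{|i-j|}\kappa_{j-1}\quad\text{for all }i,j.\tag{11}$$
Fix $T$, and let $M$ be the maximum of $\|e_{j,t}\|/(2^j\omega_t)$ over all $j$ and all $t\le T$. We bound $M$ independently of $T$.

*Step 1: increments of $w$.* For each $j$,
$$\vartheta_t-\zeta_{j-1}w_t=\sum_{i\ge j}c_iy_{i,t}-\sum_{i<j}c_ie_{i,t}.$$
Apply (6) at $\zeta_{j-1}$ and use $y_{i,k+1}-y_{i,k}=\beta_ie_{i,k}$. For $n\le t\le T$ this gives
$$\kappa_{j-1}\|w_t-w_n\|\le\sum_{i<j}|c_i|\big(\|e_{i,t}\|+\|e_{i,n}\|\big)+\sum_{i\ge j}|c_i|\beta_i\sum_{k=n}^{t-1}\|e_{i,k}\|.$$
Insert (11), $\|e_{i,k}\|\le M2^i\omega_k$ and $\beta_i=4^{j-i}\beta_j$. Both sums over $i$ become geometric with ratio $4/7$, the first starting at $4/7$ and the second at 1. Thus
$$\|w_t-w_n\|\le\frac{M2^j}{8}\Big[\frac43(\omega_t+\omega_n)+\frac73\beta_j\sum_{k=n}^{t-1}\omega_k\Big].\tag{12}$$

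*Step 2: each residual is an average increment.* Let $J$ be geometric on $\{1,2,\dots\}$ with success probability $\beta_j$, and let $n\doteq\max\{t-J,0\}$. Unrolling (5) gives
$$e_{j,t}=(1-\beta_j)^te_{j,0}+\mathbb E[w_t-w_n].$$
For $0\le k<t$ we have $\Pr(n\le k)=(1-\beta_j)^{t-1-k}$. Since $\beta_{m+1}\le\beta_j/4$,
$$\mathbb E\sum_{k=n}^{t-1}\omega_k=\sum_{k=0}^{t-1}(1-\beta_j)^{t-1-k}\omega_k\le\frac{\omega_t}{\beta_j-\beta_{m+1}}\le\frac{4\omega_t}{3\beta_j}.$$
Also $\omega_n=\omega_t+\beta_{m+1}\sum_{k=n}^{t-1}\omega_k$, so $\mathbb E\,\omega_n\le\frac43\omega_t$. Taking expectations in (12),
$$\|e_{j,t}\|\le\omega_tE_0+\frac{M2^j\omega_t}{8}\Big[\frac43\cdot\frac73+\frac73\cdot\frac43\Big]=\omega_tE_0+\frac79M2^j\omega_t.$$
Hence $M\le E_0/2+7M/9$, that is, $M\le9E_0/4$. As $T$ was arbitrary, $\|e_{j,t}\|\le\frac942^j\omega_tE_0$ for all $j$ and $t$.

*Step 3: the limit.* We have $\sum_{k\ge t}\|y_{m,k+1}-y_{m,k}\|\le9\cdot2^m\omega_tE_0$, so $y_{m,t}$ converges to some $w^*$. Then
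$$\|y_{j,t}-w^*\|\le\|e_{j,t}\|+\|e_{m,t}\|+\|y_{m,t}-w^*\|\le13.5\cdot2^m\omega_tE_0,$$
which gives (7), and $w_t\to w^*$ as well. The map $F$ is Lipschitz because $\kappa_0>0$, so $w^*=F(w^*,w^*)$. Two fixed points make the right side of (6) vanish at $\zeta_m=(1,1)$. Since $\kappa_m>0$, they coincide. ∎

### A.2 Proof of Theorem 3

(a) Update (2) has mean $\bar g_\mu=b+N(\theta)-Cw-\rho_0(w-\phi)$, so Assumption 3.4 holds with $\lambda_0=\sigma_{\min}(C)$. For $z\in[0,1]$ and all $h$, we have $\|Bh\|\le\Lambda(B)\|(I-zB)h\|$. Thus $\kappa(z)\ge1/\Lambda(B)$, Assumption 3.1 holds, and Theorem 2 applies.

(b) Let $h^\top B=\lambda h^\top$ with $h\ne0$ real and $\lambda\ge1$. Suppose $\delta\doteq h^\top(\theta_0-w^*)>0$. Since $h^\top(F(\theta)-w^*)=\lambda h^\top(\theta-w^*)$, the map $F$ sends the convex set $\{\theta:h^\top(\theta-w^*)\ge\delta\}$ into itself. By induction, this closed set contains every $\theta_t$, and it does not contain $w^*$. ∎

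For control, suppose $C^{-1}N_\pi$ has such an eigenvalue for some $\pi\in\mathcal G$. Choose the reward so that an interior point $w^*$ of $\mathcal K_\pi$ solves (1). The same induction applies as long as the sequence stays in $\mathcal K_\pi$. So there are initial points arbitrarily near $w^*$ from which no averaging sequence both stays near $w^*$ and converges to it.

### A.3 Proof of Theorem 4

(a) Apply Theorem 1 with $m=\lceil8\Lambda\rceil$, $c_j=1/m$, $\beta=1$ and $y_{j,0}=\theta_0$. Since $\|B\|\le\Lambda$, we have $\|F(\theta_0)-\theta_0\|\le(1+\Lambda)\|\theta_0-w^*\|$, and (7) gives the claim.

(b) Let $n\doteq\lfloor e^{\pi\Lambda/2}/4\rfloor$. Consider the strip $\Sigma\doteq\{z\in\mathbb C:|\operatorname{Im}z|\le1/\Lambda\}$ and the function $\psi(z)\doteq\tanh(\pi\Lambda z/4)$. It is bounded and holomorphic on $\Sigma$, with $\psi(0)=0$ and $|\psi|=1$ on $\partial\Sigma$. Moreover,
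$$\psi(1)^n\ge(1-2e^{-\pi\Lambda/2})^n\ge\tfrac12.$$

Let $f$ be a polynomial of degree at most $n$ with $f(1)=1$. Then $f(1/z)\psi(z)^n$ has a removable singularity at 0 and is bounded on $\Sigma$. Its value at 1 is therefore its boundary average under the harmonic measure $\omega$ seen from 1. By Cauchy–Schwarz,
$$\tfrac14\le\int_{\partial\Sigma}|f(1/z)|^2\,\omega(dz).$$

The image of $\omega$ under $z\mapsto1/z$ is a probability measure on the compact set $E\doteq\{1/z:z\in\partial\Sigma\}\cup\{0\}$. By Carathéodory's theorem, some finitely supported probability measure $\sum_{k=1}^J\omega_k\delta_{\lambda_k}$ on $E$ gives the same integrals to all $\lambda^i\bar\lambda^{i'}$ with $0\le i,i'\le n$. Hence, for every such $f$,
$$\sum_k\omega_k|f(\lambda_k)|^2\ge\tfrac14.\tag{13}$$

Identify $\mathbb C^J$ with $\mathbb R^{2J}$. Let $B$ multiply coordinate $k$ by $\lambda_k$, and let $h\doteq(\sqrt{\omega_k})_k$, a unit vector. For real $z$ and $\lambda\in E$ we have $1-z\lambda\ne0$ and $|1-z\lambda|\ge|\lambda|/\Lambda$. Thus $\Lambda(B)\le\Lambda$. In particular, $I-B$ and its inverse $I+B(I-B)^{-1}$ have norm at most $1+\Lambda$.

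By Lemma 4 in Section C, $B$ arises from a policy evaluation problem. Choose its reward so that $w^*=-h$. Since $\theta_0=0$, each $\theta_{t+1}$ is an affine combination of $\theta_0,F(\theta_0),\dots,F(\theta_t)$. By induction, $\theta_t-w^*=f_t(B)h$ for a real polynomial $f_t$ of degree at most $t$ with $f_t(1)=1$. For $t\le n$, (13) gives $\|\theta_t-w^*\|\ge1/2$. ∎

### A.4 Proof of Theorem 5

**1 implies 2.** Assumption 3.4 holds with $\lambda_0=\sigma_{\min}(C)$, and
$$F_\mu(\theta,\phi)=(C+\rho_0I)^{-1}\big(b+N(\theta)+\rho_0\phi\big).$$
Its fixed points are the solutions of (1). We bound its margin along the curve (10).

Fix a point $(z,\rho)$ of the path and the corresponding $\zeta=(z,\zeta'')$, so that $\rho_0(1-\zeta'')=\rho$. Take two inputs of $F_\mu$, and write $\Delta\theta,\Delta\phi,\Delta N,\Delta w$ for the differences of $\theta,\phi,N(\theta),F_\mu(\theta,\phi)$. Put
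$$h_1\doteq\Delta\theta-z\Delta w,\qquad h_2\doteq\Delta\phi-\zeta''\Delta w,\qquad H\doteq\max\{\|h_1\|,\|h_2\|\},$$
so that $H$ is the right side of (6). The formula for $F_\mu$ gives
$$(C+\rho I)\Delta w=\Delta N+\rho_0h_2.\tag{14}$$
Substituting $\Delta\theta=h_1+z\Delta w$, we obtain
$$(C+\rho I)\Delta\theta-z\Delta N=(C+\rho I)h_1+z\rho_0h_2.$$
The left side is a difference of two values of $G_{z,\rho}$. Let $\sigma>0$ be the minimum along the path of the constant in Lemma 1. Then $\|\Delta\theta\|\le(\|C\|+2\rho_0)H/\sigma$. If $L_N$ is a Lipschitz constant of $N$, (14) yields
$$\|\Delta w\|\le\Lambda H,\qquad\Lambda\doteq1+\|C^{-1}\|\big(L_N(\|C\|+2\rho_0)/\sigma+\rho_0\big).\tag{15}$$

Thus $\kappa\ge1/\Lambda$ on the curve. The curve is nondecreasing and has $\ell_1$-length 2, so its increments satisfy $0<|c_j|\le2/m$. Assumption 3.1 holds for $m\ge16\Lambda$, and Theorem 2 applies. Neither $\Lambda$ nor $\lambda_0$ depends on the reward.

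**2 implies 3.** Let $\nu$ and $\nu'$ be mixtures of exponential distributions with rates $\beta4^{-j}$, weighted by the first and second coordinates of $c_j$. Given a solution of (3), let $y_j$ be the average of its past under the $j$-th exponential distribution. Then $(w,y_1,\dots,y_m)$ solves the mean ODE of Algorithm 1. A history uniformly close to $w^*$ gives an initial state close to equilibrium, so this rule is stabilizing.

**3 implies 1.** Let $(\rho_0,\nu,\nu')$ be stabilizing. For real $s\ge0$, define
$$\hat z(s)\doteq\int e^{-s\tau}\nu(d\tau),\qquad\hat\rho(s)\doteq s+\rho_0\Big(1-\int e^{-s\tau}\nu'(d\tau)\Big).$$
Both functions are continuous, $\hat z$ is nonincreasing, $\hat\rho$ is increasing, and $(\hat z(0),\hat\rho(0))=(1,0)$.

Suppose $(C+\hat\rho(s)I-\hat z(s)N_\pi)h=0$ for some $s\ge0$, some $\pi\in\mathcal G$ and a unit vector $h$. Choose a ball inside $\mathcal K_\pi$, with center $w^*$ and radius $\delta_0$, and a reward for which $w^*$ solves (1). For $0<\delta<\delta_0$, consider
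$$w(\tau)\doteq w^*+\delta e^{s\tau}h.$$
Its target is $\theta(\tau)=w^*+\delta e^{s\tau}\hat z(s)h$, which lies in $\mathcal K_\pi$ while $\delta e^{s\tau}<\delta_0$. There $N(\theta)=N_\pi\theta$, and substitution shows that $w$ solves (3). Its history is within $\delta$ of $w^*$. If $s>0$, it reaches distance $\delta_0$ however small $\delta$ is. If $s=0$, it is constant and does not converge to $w^*$. Both cases contradict the assumption.

All these matrices are therefore nonsingular. Choose $s_1>\max_{\pi\in\mathcal G}\|N_\pi\|$. Then $C+\hat\rho(s_1)I-zN_\pi$ is nonsingular for every $z\in[0,1]$. Raise $z$ from 0 to $\hat z(s_1)$ at $\rho=\hat\rho(s_1)$, and then follow $(\hat z(s),\hat\rho(s))$ as $s$ decreases to 0. By Lemma 1, this path is regular. ∎

### A.5 Proof of Theorem 6

The stationary distribution is continuous and positive on the compact set $\mathcal M$. Hence $\sigma$ and $\sigma_{\min}(C)$ are bounded away from zero, and (15) holds with one $\Lambda$ for all $\mu\in\mathcal M$. Theorem 2 gives the first claim.

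Let $\eta=0$, and let $\mathcal T$ be the Bellman operator with fixed point $q$. It is a $\gamma$-contraction in $\|\cdot\|_\infty$. For any $\theta$,
$$G_{1,0}(w^*_\mu)-G_{1,0}(\theta)=X^\top D(\mathcal TX\theta-X\theta).$$
The right side has norm at most $(1+\gamma)\max_{s,a}\|x(s,a)\|\,\|X\theta-q\|_\infty$. Lemma 1 turns this into a bound on $\|w^*_\mu-\theta\|$. The result follows from
$$\|Xw^*_\mu-q\|_\infty\le\max_{s,a}\|x(s,a)\|\,\|w^*_\mu-\theta\|+\|X\theta-q\|_\infty.\qquad∎$$

## B Convergence of Main Networks

This section proves Theorem 2. Besides Theorem 1, it uses two standard tools: a converse Lyapunov function (Khalil, 2002) and the Poisson equation (Benveniste et al., 1990).

Write $W\doteq(w,y_1,\dots,y_m)$, and measure tuples by their largest block norm. Then (8) reads $W_{t+1}=W_t+\alpha_tH(W_t,\xi_t)$, with $H$ Lipschitz in $W$. Let $\bar H_\mu$ be the stationary mean of $H$, and let $W^*_\mu\doteq(w^*_\mu,\dots,w^*_\mu)$.

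**Lemma 2.** *There is $\bar\beta>0$, depending only on the weights and $\lambda_0$, such that for $0<\beta\le\bar\beta$ the point $W^*_\mu$ is globally exponentially stable for $\dot W=\bar H_\mu(W)$, with constants uniform over $\mathcal M$. Moreover, $w^*_\mu$ is continuous in $\mu$.*

*Proof.* The constants $L_1,L_2\ge1$ below depend only on the weights. By Assumption 3.1, $F_\mu$ is Lipschitz with constant $1/(8|c_1|)$. Let $\Phi_\tau$ be the flow of
$$\dot y_j=4^{-j}\Big(F_\mu\big(\textstyle\sum_ic_iy_i\big)-y_j\Big),$$
and let $y^*$ be its equilibrium. The iteration in Theorem 1 is the Euler scheme for this Lipschitz ODE. Letting the step tend to zero in (7) gives
$$\|\Phi_\tau(y)-y^*\|\le L_1e^{-2a\tau}\|y-y^*\|,\qquad2a\doteq4^{-m-1}.$$

Define $V(y)\doteq\sup_{\tau\ge0}e^{a\tau}\|\Phi_\tau(y)-y^*\|$. Then $\|y-y^*\|\le V(y)\le L_1\|y-y^*\|$ and $V(\Phi_\tau(y))\le e^{-a\tau}V(y)$. The supremum can be restricted to $\tau\le(\ln L_1)/a$, so $V$ is Lipschitz by Gronwall's inequality.

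Along the full ODE, put $e\doteq w-F_\mu(\vartheta)$. Then $\dot y$ equals $\beta$ times the vector field above, plus a term of norm at most $\beta\|e\|$. Also,
$$\dot e=\bar g_\mu(w,\vartheta)-\bar g_\mu(F_\mu(\vartheta),\vartheta)-\tfrac{d}{d\tau}F_\mu(\vartheta).$$
Using Assumption 3.4, we get for almost every $\tau$
$$\dot V\le-\beta aV+\beta L_2\|e\|,\qquad\tfrac{d}{d\tau}\|e\|\le-\lambda_0\|e\|+\beta L_2(V+\|e\|).$$
Let $\delta\doteq a/(2L_2)$ and $U\doteq V+\delta\|e\|$. Then
$$\dot U\le-\tfrac12\beta aV-\big(\delta\lambda_0-\beta L_2(1+\delta)\big)\|e\|\le-\tfrac12\beta aU$$
for sufficiently small $\beta$. Since $U$ is comparable to $\|W-W^*_\mu\|$, stability follows.

For continuity, apply (7) at $t=0$ to $F_{\mu'}$ with every $y_{j,0}=w^*_\mu$. With Assumption 3.4, this gives
$$\|w^*_\mu-w^*_{\mu'}\|\le2^{m+4}\lambda_0^{-1}\big\|\bar g_{\mu'}\big(w^*_\mu,(w^*_\mu,w^*_\mu)\big)\big\|,$$
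which tends to zero as $\mu'\to\mu$. ∎

Fix $T>0$. For each $n$, let $n^+$ be the first $t$ with $\sum_{k=n}^{t-1}\alpha_k\ge T$. Let $\Xi\doteq\{(s,a,s'):p(s'|s,a)>0\}$ and $d_\mu(s,a,s')\doteq d_\mu(s,a)p(s'|s,a)$.

**Lemma 3.** *Almost surely, as $n\to\infty$, we have $\max_{n\le t\le n^+}\|\mu_t-\mu_n\|\to0$ and, for each $\xi\in\Xi$,*
$$\max_{n\le t\le n^+}\Big|\sum_{k=n}^{t-1}\alpha_k\big(\mathbb I_{\xi_k=\xi}-d_{\mu_n}(\xi)\big)\Big|\to0.$$

*Proof.* The step sizes in a window sum to at most $T+1$, so the first claim follows from Assumption 3.3. By uniform continuity of $d_\mu$, it then suffices to prove the second with $d_{\mu_k}$ in place of $d_{\mu_n}$.

Let $Q_\mu$ be the transition matrix on $\Xi$ under $\mu$, which is irreducible. Let $f$ be the indicator of $\xi$. The vector
$$h_\mu\doteq(I-Q_\mu+\mathbf 1d_\mu^\top)^{-1}\big(f-d_\mu(\xi)\mathbf 1\big)$$
solves $h_\mu-Q_\mu h_\mu=f-d_\mu(\xi)\mathbf 1$. It is bounded and uniformly continuous on $\mathcal M$. With $h_k\doteq h_{\mu_k}$,
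$$\begin{aligned}f(\xi_k)-d_{\mu_k}(\xi)={}&\big[h_k(\xi_{k+1})-(Q_{\mu_k}h_k)(\xi_k)\big]+\big[h_k(\xi_k)-h_{k+1}(\xi_{k+1})\big]\\&+\big[h_{k+1}(\xi_{k+1})-h_k(\xi_{k+1})\big].\end{aligned}$$
The first bracket is a bounded martingale difference. Its $\alpha_k$-weighted series converges almost surely, so its tails vanish. The second contributes $O(\alpha_n)$ by summation by parts. The third contributes at most $(T+1)\sup_{k\ge n}\|h_{k+1}-h_k\|_\infty$, which tends to zero. ∎

*Proof of Theorem 2.* By Lemma 2, choose $T$ so that every mean flow at least halves the distance to its equilibrium at all times $\tau\ge T$. Fix a sample path on which Lemma 3 holds.

Let $\bar W$ solve the mean ODE for $\mu_n$ with $\bar W(0)=W_n$, and put $\tau_t\doteq\sum_{k=n}^{t-1}\alpha_k$. On $[0,T+1]$, both $\bar W$ and its derivative are $O(1+\|W_n\|)$. For $n\le t\le n^+$,
$$\begin{aligned}W_t-\bar W(\tau_t)={}&\sum_{k=n}^{t-1}\alpha_k\big[H(W_k,\xi_k)-H(\bar W(\tau_k),\xi_k)\big]\\&+\sum_{\xi\in\Xi}\sum_{k=n}^{t-1}\alpha_k\big(\mathbb I_{\xi_k=\xi}-d_{\mu_n}(\xi)\big)H(\bar W(\tau_k),\xi)\\&+\sum_{k=n}^{t-1}\alpha_k\bar H_{\mu_n}(\bar W(\tau_k))-\int_0^{\tau_t}\bar H_{\mu_n}(\bar W(\tau))\,d\tau.\end{aligned}$$
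The function $H(\bar W(\cdot),\xi)$ has supremum and total variation $O(1+\|W_n\|)$. By summation by parts and Lemma 3, the second line is $o(1)(1+\|W_n\|)$. The third line is $O(\alpha_n)(1+\|W_n\|)$. The discrete Gronwall inequality gives
$$\max_{n\le t\le n^+}\|W_t-\bar W(\tau_t)\|=o(1)(1+\|W_n\|).\tag{16}$$

Let $n_0\doteq0$, $n_{i+1}\doteq n_i^+$ and $\Delta_i\doteq\|W_{n_i}-W^*_{\mu_{n_i}}\|$. The map $\mu\mapsto W^*_\mu$ is bounded and uniformly continuous. So (16) and Lemma 3 yield
$$\Delta_{i+1}\le\tfrac12\Delta_i+o(1)(1+\Delta_i),$$
and hence $\Delta_i\to0$. Within window $i$, the same bounds give $\|W_t-W^*_{\mu_t}\|\le O(\Delta_i)+o(1)$. ∎

## C Technical Lemmas

*Proof of Lemma 1.* The cones with empty interior have a nowhere dense union. The finitely many closed cones $\mathcal K_\pi$, $\pi\in\mathcal G$, therefore cover $\mathbb R^K$. On $\mathcal K_\pi$, the continuous map $G=G_{z,\rho}$ equals the linear map $M_\pi\doteq C+\rho I-zN_\pi$. Regularity means that $G$ is bijective at each point of the path. If some $M_\pi$ is singular, then $G$ is not injective on the interior of $\mathcal K_\pi$.

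Conversely, suppose all $M_\pi$ are nonsingular along the path. At $z=0$ they equal $C+\rho I\succ0$, so their determinants are positive throughout. By compactness, $\|G(w)\|\ge\sigma\|w\|$ along the path for some $\sigma>0$. The path is thus a proper homotopy from a positive definite linear map. Every $G$ therefore has Brouwer degree 1 and is onto.

Fix $G$ and $b$. Each cone contains at most one preimage of $b$. Surround the preimages $w_i$ by open balls $U_i$ with disjoint closures, so that $\sum_i\deg(G,U_i,b)=1$. Let $Z$ be the union of the images of the cone boundaries, a null set. Every preimage of a point outside $Z$ lies in the interior of a cone and contributes $+1$ to the degree.

Each $w_i$ is a limit of interior points of some $\mathcal K_\pi$, so $G(U_i)$ contains points outside $Z$ arbitrarily near $b$. The degree is locally constant, so $\deg(G,U_i,b)\ge1$ for every $i$. Hence $b$ has exactly one preimage.

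Finally, $G^{-1}=M_\pi^{-1}$ on the closed convex set $M_\pi\mathcal K_\pi$, and these sets cover $\mathbb R^K$. Any segment splits into finitely many pieces, each inside one of them. Summing over the pieces shows that $G^{-1}$ is Lipschitz with constant $\max_{\pi\in\mathcal G}\|M_\pi^{-1}\|$. ∎

**Lemma 4.** *For every $\gamma\in(0,1)$ and $B\in\mathbb R^{K\times K}$, some policy evaluation problem satisfies Assumptions 2.1 and 2.2 and has $C^{-1}N_\pi=B$ at $\eta=0$.*

*Proof.* Take $K$ states and two actions. Action 0 stays in place and has feature $\mathbf e_s$. Action 1 moves to a uniformly random state, and its feature at $s$ is row $s$ of a matrix $\Gamma$. Let $\mu(1|s)=\epsilon\in(0,1)$, and let $\pi$ always take action 1. Both assumptions hold, and the stationary state distribution is uniform. Hence
$$KC=(1-\epsilon)I+\epsilon\Gamma^\top\Gamma,\qquad KN_\pi=\gamma\Big((1-\epsilon)\Gamma+\frac\epsilon K\Gamma^\top\mathbf 1\mathbf 1^\top\Gamma\Big).\tag{17}$$
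The expression $C^{-1}N_\pi$ is smooth in $(\Gamma,\epsilon)$ near $(B/\gamma,0)$ and equals $\gamma\Gamma$ at $\epsilon=0$. By the implicit function theorem, for each small $\epsilon>0$ some $\Gamma$ makes it equal to $B$. ∎

## D Example Details

The example is the construction in Lemma 4 with $K=3$ and $\Gamma=-LS$, where $S$ is the cyclic permutation matrix.

**The discount path is regular.** As $\epsilon\to0$, row $s$ of $C^{-1}N_\pi$ tends to $\gamma x(s,\pi(s))^\top$. So $\det(I-zC^{-1}N_\pi)$ tends to $(1-z\gamma)^k$ if $\pi$ takes action 0 in $k\ge1$ states, and to $1+(z\gamma L)^3$ otherwise. These limits are positive, and the convergence is uniform over $z\in[0,1]$. Lemma 1 therefore applies for small $\epsilon$.

**The standard rules are unstable.** Let $\pi$ always take action 1. The point $w^*=-\mathbf 1$ is interior to $\mathcal K_\pi$. Choose the reward so that it solves (1). By (17), $C=c_0I$ with $c_0=(1-\epsilon+\epsilon L^2)/3$. On the plane orthogonal to $\mathbf 1$, the matrix $C^{-1}N_\pi$ has eigenvalues
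$$\lambda=\frac{\gamma L(1-\epsilon)}{1-\epsilon+\epsilon L^2}\,e^{\pm i\pi/3}.$$
Since $\gamma L>2$, we have $\operatorname{Re}\lambda>1$ for small $\epsilon$. The dynamics are linear near $w^*$.

- Plain $Q$-learning has the exponent $c_0(\lambda-1)$, whose real part is positive.
- A hard update with period $\tau>0$ has the multiplier $1+(1-e^{-c_0\tau})(\lambda-1)$, whose real part exceeds 1.
- Polyak averaging at rate $\beta>0$ has exponents $s$ solving $(1+s/c_0)(1+s/\beta)=\lambda$. For imaginary $s$, the left side has real part at most 1. The number of roots with $\operatorname{Re}s>0$ is therefore constant on the half-plane $\operatorname{Re}\lambda>1$, and it equals one for real $\lambda>1$.

In each case $w^*$ is unstable. ∎
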